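# What does LP decoding climb? Cycles and Median Ascent in Robust Blackbox Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Evolution strategies follow the gradient of a Gaussian smoothing of the reward. Robust blackbox optimization (RBO) replaces their gradient estimate by an L1 regression, known as LP decoding. We ask which objective it then optimizes at a fixed perturbation scale, and show that in general there is none. With antithetic differences, the estimate can approximate any prescribed periodic vector field on a smooth deterministic reward. With forward differences, it can drive the parameters around a circle forever. Fitting an intercept repairs this: the method then ascends the median of the perturbed reward, for every Lipschitz reward. We prove a finite-sample convergence theorem for this variant under adversarial corruption, without concavity or smoothness, and with no dependence on the dimension in the number of epochs or the error floor. Finally, in dimension at least two, the repair works only for the Gaussian among symmetric isotropic sampling laws with finite moments.

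## I. INTRODUCTION

Suppose that a reward $F$ on $\mathbb R^d$ is to be maximized from its values alone. Evolution strategies (ES) [2] estimate $\mathbb E[F(\theta+z)z]$ with $z\sim\mathcal N(0,I_d)$. This is the gradient of
$$\bar F(\theta)=\mathbb E F(\theta+z).$$
ES is therefore a gradient method for a known objective, however rough $F$ may be [3]. We fix the perturbation scale at 1, since other scales follow by rescaling $\theta$.

Choromanski et al. [1] instead regress reward differences on the perturbations with an $L_p$ loss. For $p=1$, the decoding theorem of [4] (see also [5]) lets about 23% of the measurements be corrupted. Their convergence theorems concern smooth concave rewards and shrinking perturbations, so the regression model is almost exact. For nondifferentiable rewards, they remark without proof that the method optimizes a smooth proxy of $F$.

When $F$ is far from affine at the perturbation scale, the regression slope is a nonlinear function of $F$. We determine whether it ascends anything.

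- **Neither estimator of [1] has a proxy for $p=1$.** The antithetic one can imitate any vector field (Theorem 3), and the forward one can circulate forever (Theorem 4).
- **With an intercept there is one.** The slope ascends the median of $F(\theta+z)$ (Theorem 1).
- **The resulting algorithm converges robustly.** With $k$ samples per epoch, a fraction $\rho$ of them corrupted, it reaches stationarity up to order $L(\sqrt{d/k}+\rho\sqrt{\log(1/\rho)})$ on any $L$-Lipschitz reward that is bounded above (Theorem 2).
- **Gaussian sampling is necessary** for this repair (Theorem 5).

The closest positive result is the quantile improvement theorem of Ollivier et al. [6]. It shows that weighting perturbations by whether they beat a quantile improves that quantile. Theorem 1 transfers this mechanism to the regression slope, which is a different vector. Median smoothing also appears in certified robustness [7]. The connection between misspecified L1 regression and weighted least squares, which underlies Theorem 5, is from [8]. Quantitative uniqueness of best L1 approximations is classical on intervals [9]. Theorem 2 needs a dimension-free Gaussian version, which we prove.

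Our antithetic counterexample uses intransitive dice. These can realize every tournament [10] and are known to affect rank tests [11]. To our knowledge, the dynamics of L1 regression slopes have not been studied before.

Section II gives the algorithm, Section III its guarantees, and Section IV the counterexamples.

## II. LP DECODING WITH AN INTERCEPT

We allow noisy rollouts. A *reward* is an $L$-Lipschitz function $f:\mathbb R^d\times\mathbb R^n\to\mathbb R$. Measuring at $x$ returns $F(x)=f(x,\zeta)$, with a fresh seed $\zeta\sim\mathcal N(0,I_n)$. The reward is *deterministic* if $n=0$.

Without regularization or sample reuse, the estimators of [1] minimize sample versions of
$$\mathcal L^{\rm fwd}_\theta(v)=\mathbb E\,|F(\theta+z)-F(\theta)-\langle v,z\rangle|^p,$$
$$\mathcal L^{\rm anti}_\theta(v)=\mathbb E\,\big|\tfrac12(F(\theta+z)-F(\theta-z))-\langle v,z\rangle\big|^p.$$
We use the first only for deterministic rewards. For $p=2$, both are minimized by $\nabla\bar F(\theta)$. Our variant uses
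$$\mathcal L_\theta(a,v)=\mathbb E\,|F(\theta+z)-a-\langle v,z\rangle|,$$
which adds one variable to the linear program.

**Algorithm 1: LP decoding with an intercept**

**Input:** $\theta_0$, sample size $k$, step size $\eta$, number of epochs $T$.

For $t=0,\dots,T-1$:

1. Draw independent $z_1,\dots,z_k\sim\mathcal N(0,I_d)$.
2. Obtain measurements $y_i$ at $\theta_t+z_i$.
3. Choose $(\hat a_t,\hat v_t)$ minimizing $\sum_i|y_i-a-\langle v,z_i\rangle|$.
4. Set $\theta_{t+1}=\theta_t+\eta\hat v_t$.

### A. Why concave rewards conceal the question

Let $F$ be deterministic and concave, and put $y=F(\theta+z)-F(\theta)$. For $p=1$,
$$\mathcal L^{\rm fwd}_\theta(v)\ge\mathbb E[\langle v,z\rangle-y]=-\mathbb Ey.$$
Equality holds exactly when $y\le\langle v,z\rangle$ for all $z$. The minimizers are thus the supergradients of $F$ itself, at every perturbation scale, and no smoothing takes place. The same argument shows that $v=0$ is a minimizer at a global maximum of any deterministic reward.

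## III. CONVERGENCE RESULTS FOR MEDIAN ASCENT

Proofs are deferred to the Appendix.

**Definition 1 (median smoothing):** $m(\theta)$ is the median of $F(\theta+z)$. It is unique because this variable has connected support. Coupling the samples shows that $m$ is $L$-Lipschitz. We write
$$|\nabla m|(\theta)=\limsup_{\theta'\to\theta}\frac{|m(\theta')-m(\theta)|}{\|\theta'-\theta\|}.$$

**Definition 2 (decoded field):** $V(\theta)$ is the $v$-component of the minimizer of $\mathcal L_\theta$. By Lemma 1 the minimizer is unique and locally bounded, so $V$ is continuous.

**Theorem 1:** *For every reward, $m$ is nondecreasing along every solution of $\dot\theta=V(\theta)$. There are no nonconstant periodic solutions, and $|\nabla m|=0$ at every zero of $V$.*

Now let an adversary who sees all the samples replace up to $\rho k$ of the values $y_i$ in each epoch. For $\gamma\in(0,1)$, put
$$\beta=\sqrt{\frac{d+\ln(2/\gamma)}k}+\rho\sqrt{\ln(e/\rho)},$$
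where the last term is zero if $\rho=0$.

**Theorem 2:** *There are absolute constants $c,C>0$ such that the following holds whenever $\beta\le c$.*

*(i) In each epoch, $\|\hat v_t-V(\theta_t)\|\le C\beta L$ with probability at least $1-\gamma$.*

*(ii) Suppose that $D=\sup m-m(\theta_0)$ is finite, $C\beta L\le\varepsilon\le L$ and $\eta=c/L$. If*
$$T>C(L/\varepsilon)^4(1+D/L),$$
*then with probability at least $1-T\gamma$, some $t<T$ has $\|V(\theta_t)\|\le\varepsilon$.*

*(iii) If every $F(x)$ has a density bounded by $1/\tau$, then $T>CL^2D/(\tau\varepsilon^2)$ suffices in (ii). The same iterate satisfies $|\nabla m|(\theta_t)\le6L\varepsilon/\tau$.*

The algorithm can enforce the hypothesis of (iii) by adding uniform noise on $[-L,L]$ to each measurement. It then finds an $O(\varepsilon)$-stationary point of the median of the modified reward in $O(1+LD/\varepsilon^2)$ epochs.

## IV. CYCLES FOR THE OTHER ESTIMATORS

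There is no corruption in this section. "Periodic" refers to a lattice $R\mathbb Z^d$, where $R$ may be arbitrarily large.

**Definition 3 (pinning):** A family of convex losses *pins* a field $W$ within $\varepsilon$ on a set $S$ if, for some $\kappa>0$,
$$\mathcal L_\theta(v)\ge\mathcal L_\theta(W(\theta))+\kappa\qquad\text{whenever }\theta\in S,\ \|v-W(\theta)\|=\varepsilon.$$

All minimizers then lie within $\varepsilon$ of $W(\theta)$. For $p=1$, Lemma 3 gives the same conclusion for the $k$-sample estimator, with failure probability exponentially small in $k$, uniformly on $S$. The next two theorems therefore describe the sampled algorithm for exponentially many epochs.

### A. Antithetic differences

**Theorem 3:** *Let $p\ge1$ not be an even integer. Let $W$ be a continuous periodic vector field, $G$ a smooth periodic function, and $\varepsilon>0$. Then $\mathcal L^{\rm anti}$ pins $W$ within $\varepsilon$ on $\mathbb R^d$ for each of the following:*

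*(a) some noisy reward with $\mathbb EF(x)=G(x)$ for all $x$;*

*(b) some deterministic, periodic, $C^\infty$ reward with $\sup\|\nabla\bar F-\nabla\bar G\|\le\varepsilon$.*

What ES follows thus places no constraint on what LP decoding follows. With $W=-\nabla\bar G$, they move in opposite directions. With constant $W\ne0$, LP decoding reports the same uphill direction everywhere on a bounded reward. Every continuous field on a compact set is covered by taking $R$ large.

### B. Forward differences

By Section II-A, the forward estimator cannot imitate every periodic field. It can still cycle.

**Theorem 4:** *Let $p=1$, $d=2$ and $R_0>0$. There are $r\in(0,R_0/2)$ and a deterministic, periodic, $C^\infty$ reward for which $\mathcal L^{\rm fwd}$ pins*
$$W(\theta)=e_{\rm ang}(\theta)-\frac{\|\theta\|-R_0}{r}\,e_{\rm rad}(\theta)$$
*within $1/4$ on the annulus $|\|\theta\|-R_0|\le r$. Here $e_{\rm ang},e_{\rm rad}$ are the polar unit vectors.*

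Trajectories cannot leave this annulus, and they circulate at speed at least $3/4$. No continuous function increases strictly along them, since it would attain a maximum on the annulus.

### C. Other sampling laws

**Theorem 5:** *Let $d\ge2$. Let $\mu\ne\mathcal N(0,I_d)$ be invariant under $z\mapsto-z$, with identity covariance and all moments finite. For some noisy reward, the field $V$ defined with $z\sim\mu$ has a nonconstant periodic orbit, near which it is single-valued and smooth.*

This covers the uniform law on a sphere, random signs and random coordinate directions. Together with Theorem 1, it characterizes the Gaussian within this class.

## V. CONCLUSION

At a fixed perturbation scale, LP decoding of reward differences need not optimize any objective. With an intercept and Gaussian perturbations it ascends the median reward, and both ingredients are needed. The counterexamples do not contradict the theorems of [1], which assume concavity and shrinking perturbations.

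Theorem 2 requires $\rho$ to be below a small absolute constant, and we do not know whether its exponent 4 is necessary. We also leave open Theorem 3 for even $p\ge4$, and Theorem 5 for deterministic rewards.

## VI. APPENDIX

### A. Proof of Theorem 1

Let $\Phi$ be the standard normal distribution function. Gaussian isoperimetry [12] says that an $L'$-Lipschitz function $g$ of a standard Gaussian vector satisfies
$$\mathbb P(g\le a+L't)\ge\Phi\big(\Phi^{-1}(\mathbb P(g\le a))+t\big),\qquad t\ge0.\tag{1}$$
Since $\Phi'(\Phi^{-1}(q))\ge\frac12\min(q,1-q)$, it follows that
$$\mathbb P(0<g<t)\ge\frac t{2L'}\min\{\mathbb P(g\le0),\mathbb P(g\ge t)\}.\tag{2}$$
These inequalities persist after conditioning on a halfspace, because the conditioned law is a 1-Lipschitz image of the Gaussian [13].

For $h=a+\langle v,z\rangle$ with $\lambda=\|(a,v)\|>0$, we use two elementary bounds:
$$\mathbb E|h|\ge\lambda/2,\qquad\mathbb P(|h|<\delta\lambda)\le2\delta\quad(\delta\le1/4).\tag{3}$$
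The first follows from $\mathbb E|h|\ge\max(|a|,\sqrt{2/\pi}\|v\|)$. For the second, the density of $h/\lambda$ is at most 1 on $[-1/4,1/4]$, as one checks separately for $\|v\|\ge\lambda/2$ and $\|v\|<\lambda/2$.

**Lemma 1 (dimension-free growth):** *Let $w^*=(a^*,v^*)$ minimize $\mathcal L_\theta$. Then $\|w^*-(m(\theta),0)\|\le4L$. Moreover, for an absolute constant $c_1>0$ and all $w$,*
$$\mathcal L_\theta(w^*+w)-\mathcal L_\theta(w^*)\ge c_1\frac{\|w\|^2}{L+\|w\|}.$$

*Proof:* The Gaussian Poincaré inequality gives $\mathcal L_\theta(w^*)\le\mathcal L_\theta(m,0)\le L$. The triangle inequality and (3) give the first claim. The residual
$$g=f(\theta+z,\zeta)-a^*-\langle v^*,z\rangle$$
is therefore $5L$-Lipschitz. Optimality provides a function $s(z,\zeta)\in[-1,1]$ that equals $\operatorname{sign}g$ where $g\ne0$ and satisfies $\mathbb Es=0$ and $\mathbb E[sz]=0$.

Put $h=\langle w,(1,z)\rangle$ and $\lambda=\|w\|>0$. The excess loss is
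$$\mathcal E=\mathbb E\big[|g-h|-s(g-h)\big],$$
and its integrand is nonnegative. We show that a small $\mathcal E$ would force $s$ to be nearly constant on each side of $\{h=0\}$, contradicting its orthogonality to affine functions.

Set $\delta=1/64$ and $t=\delta\lambda/2$. Split $H_+=\{h\ge\delta\lambda\}$ into the parts $S_0,S_1,S_2$ on which $g\le0$, $0<g<t$ and $g\ge t$. The contribution $\mathcal E_+$ of $H_+$ satisfies
$$\mathcal E_+\ge\delta\lambda\big(\mathbb P(S_1)+\mathbb E[1+s;\,H_+\cap\{g=0\}]\big).$$
Applying (2) on $H_+$ gives
$$\min(\mathbb P(S_0),\mathbb P(S_2))\le\frac{20L}{\delta\lambda}\mathbb P(S_1).$$
Let $\chi_+=1$ if $\mathbb P(S_0)\le\mathbb P(S_2)$, and $\chi_+=-1$ otherwise. In both cases,
$$\mathbb E[|s-\chi_+|;H_+]\le\Big(\frac{40L}{\delta^2\lambda^2}+\frac2{\delta\lambda}\Big)\mathcal E_+.$$
The same argument for $(-g,-s,-h)$ gives a sign $\chi_-$ with the corresponding bound on $\{h\le-\delta\lambda\}$. Let $\chi$ equal $\chi_+$ on $\{h\ge0\}$ and $\chi_-$ elsewhere. By (3),
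$$\mathbb E|s-\chi|\le\frac1{16}+\Big(\frac{40L}{\delta^2\lambda^2}+\frac2{\delta\lambda}\Big)\mathcal E.\tag{4}$$

If $\chi_+=\chi_-$, then $\mathbb E|s-\chi|\ge1$, because $\mathbb Es=0$. Otherwise $\chi=\pm\operatorname{sign}h$ almost surely, and $\mathbb E[sh]=0$ gives
$$\lambda/2\le\mathbb E|h|=|\mathbb E[(\chi-s)h]|\le\lambda\sqrt{2\,\mathbb E|s-\chi|}.$$
In either case $\mathbb E|s-\chi|\ge1/8$, and (4) proves the lemma. ∎

In particular, with $c_0=c_1/5$,
$$\mathcal L_\theta(m,0)-\min\mathcal L_\theta\ge c_0\|V(\theta)\|^2/L.\tag{5}$$

Call $s(x,\zeta)\in[-1,1]$ a *balanced sign at $\theta$* if it equals $\operatorname{sign}(f-m(\theta))$ wherever $f\ne m(\theta)$, and $\mathbb Es(\theta+z,\zeta)=0$. Put $Q(\theta')=\mathbb Es(\theta'+z,\zeta)$. Differentiating the Gaussian density gives
$$b:=\nabla Q(\theta)=\mathbb E[s(\theta+z,\zeta)z],\qquad\|\nabla^2Q\|\le\mathbb E|z_1^2-1|\le1.\tag{6}$$

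**Lemma 2:** *For every balanced sign at $\theta$ and all $(a,v)$,*
$$\langle v,b\rangle\ge\mathcal L_\theta(m,0)-\mathcal L_\theta(a,v),\qquad|\nabla m|(\theta)\le\sqrt{\pi/2}\,L\|b\|.$$

*Proof:* Since $|s|\le1$ and $\mathbb Es=0$,
$$\mathcal L_\theta(a,v)\ge\mathbb E[s(f-a-\langle v,z\rangle)]=\mathcal L_\theta(m,0)-\langle v,b\rangle.$$
When sampling around $\theta'$, each of the events $f>m(\theta)$ and $f<m(\theta)$ has probability at most $(1+|Q(\theta')|)/2$. Applying (1) to $\pm f$ gives
$$|m(\theta')-m(\theta)|\le L\,\Phi^{-1}\big((1+|Q(\theta')|)/2\big).$$
Divide by $\|\theta'-\theta\|$ and let $\theta'\to\theta$. ∎

We now prove the theorem. Fix a time $t$ and put $a=m(\theta(t))$. Let $P_>,P_<,P_=$ be the probabilities that $F(\theta'+z)$ is above, below and equal to $a$. They are smooth in $\theta'$. Translates of the Gaussian have the same null sets, so $P_=$ is either identically zero or everywhere positive.

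Choose a balanced sign that takes a constant value $\kappa$ on $\{f=a\}$. Then $Q=P_>-P_<+\kappa P_=$. Lemma 2 and (5) show that, at time $t$,
$$\frac{d}{dt}Q(\theta(t))\ge c_0\|V(\theta(t))\|^2/L.\tag{7}$$
If $V(\theta(t))\ne0$, then $Q>0$ just after $t$. There $P_<<1/2$, so $m\ge a$, with strict inequality if $P_=\equiv0$. If $V(\theta(t))=0$, then $m\circ\theta$ has derivative zero at $t$, since $m$ is Lipschitz. Thus the continuous function $m\circ\theta$ has nonnegative right Dini derivatives everywhere, and is nondecreasing.

Along a periodic solution, $m$ must equal a constant $a$. If $P_=\equiv0$, the strict inequality above forces $V=0$ along the solution. Otherwise $\kappa=-(P_>-P_<)/P_=$ at each time, and (7) gives
$$\frac d{dt}\,\frac{P_>-P_<}{P_=}\ge\frac{c_0\|V\|^2}{LP_=}.$$
Integrating over a period again forces $V=0$.

Finally, if $V(\theta)=0$, the function $s$ in Lemma 1 is a balanced sign with $b=0$. Lemma 2 gives $|\nabla m|(\theta)=0$. ∎

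### B. Proof of Theorem 2

**Lemma 3:** *Let $(z_i,y_i)$ be i.i.d. with $z_i\sim\mathcal N(0,I_d)$. Let $\phi(t,y)$ be 1-Lipschitz in $t$, with $\phi(0,y)=0$. For fixed $r$, with probability at least $1-\gamma$,*
$$\sup_{\|w\|\le r}\Big|\frac1k\sum_i\phi(\langle w,(1,z_i)\rangle,y_i)-\mathbb E\phi(\langle w,(1,z)\rangle,y)\Big|\le8r\sqrt{\frac{d+\ln(1/\gamma)}k}.$$

*Proof:* Denote the supremum by $S$, and let $\epsilon_i$ be independent random signs. Symmetrization and contraction [12, Lemma 6.3 and Theorem 4.12] give, for every convex increasing $J$,
$$\mathbb EJ(kS/4)\le\mathbb EJ\Big(r\Big\|\sum_i\epsilon_i(1,z_i)\Big\|\Big).$$
Take $J(t)=\exp(t^2/(4kr^2))$. The vector $\sum_i\epsilon_iz_i$ is $\mathcal N(0,kI_d)$ and independent of the sub-Gaussian sum $\sum_i\epsilon_i$. The right side is therefore at most $2^{(d+1)/2}$. Markov's inequality finishes the proof. ∎

*Part (i).* Condition on $\theta=\theta_t$, and fix $r>0$. We compare the increments of the sample and population losses from $w^*$ to $w^*+w$, for $\|w\|\le r$.

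For clean measurements, apply Lemma 3 with $\phi(t,y)=|y-t|-|y|$, where $y$ is the residual at $w^*$. The increments differ by $O(\beta r)$.

Corrupting measurement $i$ changes its increment by at most $2r(1+|\langle u,z_i\rangle|)$, where the unit vector $u$ depends only on $w$. For any set $I$ of at most $\rho k$ indices and any $q>0$,
$$\frac1k\sum_{i\in I}(1+|\langle u,z_i\rangle|)\le\rho(1+q)+\frac1k\sum_{i=1}^k(|\langle u,z_i\rangle|-q)_+.$$
For $q=\sqrt{2\ln(1/\rho)}$, the last average has mean at most $\rho$. A second use of Lemma 3 bounds the right side by $O(\beta)$, uniformly in $u$ and $I$.

Hence, with probability at least $1-\gamma$, the corrupted sample increments and the population increments differ by at most $C_1\beta r$ on the whole ball. Take $r=4C_1\beta L/c_1$, which is at most $L$ when $\beta$ is small. By Lemma 1, the sample increment is positive on the boundary. By convexity, every sample minimizer $\hat w=(\hat a,\hat v)$ lies inside. Thus
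$$\|\hat v-V(\theta)\|\le C_2\beta L,\qquad\mathcal L_\theta(\hat w)-\min\mathcal L_\theta\le C_2\beta^2L.\tag{8}$$

*Part (ii).* The median can have plateaus, so we use a nearby potential. For the analysis only, add to $F$ an independent uniform variable on $[-\tau/2,\tau/2]$, with $\tau=c_0\varepsilon^2/L$. Mark the resulting objects by tildes. Then
$$|\tilde m-m|\le\tau/2,\qquad0\le\tilde{\mathcal L}_\theta-\mathcal L_\theta\le\tau/4.$$

Suppose that (8) holds and $\|V(\theta)\|>\varepsilon$. For $C$ large enough, $\|\hat v\|\le2\|V\|$. Lemma 2 for the modified reward, together with (5) and (8), gives
$$\langle\hat v,\tilde b\rangle\ge\mathcal L_\theta(m,0)-\mathcal L_\theta(\hat w)-\tau/4\ge\frac{c_0\|V\|^2}{2L}.$$
Take $c\le c_0/8$. By (6),
$$\tilde Q(\theta+\eta\hat v)\ge\frac{\eta c_0\|V\|^2}{2L}-2\eta^2\|V\|^2\ge\frac{c\,c_0\,\varepsilon^2}{4L^2}.$$
The function $a\mapsto\mathbb E\operatorname{sign}(\tilde F(\theta'+z)-a)$ is nonincreasing and $(2/\tau)$-Lipschitz, and it vanishes at $\tilde m(\theta')$. Therefore
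$$\tilde m(\theta_{t+1})-\tilde m(\theta_t)\ge\frac{c\,c_0\,\tau\varepsilon^2}{8L^2}.\tag{9}$$
The total increase of $\tilde m$ is at most $D+\tau$. A union bound for (8) over the epochs proves (ii).

*Part (iii).* Repeat this argument without adding noise. The term $\tau/4$ disappears, and the density bound gives (9) for $m$ itself. This proves the bound on $T$.

The density bound also gives
$$\mathcal L_\theta(m,v)\le\mathcal L_\theta(m,0)-\langle v,b\rangle+\|v\|^2/\tau.$$
Taking $v=\tau b/2$ and using Lemma 2,
$$\tau\|b\|^2/4\le\mathcal L_\theta(m,0)-\min\mathcal L_\theta\le\|V\|\,\|b\|.$$
So $\|b\|\le4\|V\|/\tau$, and Lemma 2 gives the bound on $|\nabla m|$. ∎

### C. Proof of Theorem 3

We place a random variable, or die, at each point $x$. The estimator compares the dice at $\theta+z$ and $\theta-z$. We first choose the desired outcomes of these comparisons, and then build dice that produce them.

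**Lemma 4:** *Every vector field whose entries are real periodic trigonometric polynomials has the form $\theta\mapsto\mathbb E[zK(\theta+z,\theta-z)]$, where*
$$K(x,x')=\sum_{j=1}^N\big(a_j(x)b_j(x')-b_j(x)a_j(x')\big)$$
*and the $a_j,b_j$ are real periodic trigonometric polynomials.*

*Proof:* Let $\omega,\omega'$ belong to the dual lattice. Antisymmetrizing $e^{i\langle\omega,x\rangle+i\langle\omega',x'\rangle}$ gives the field
$$2i(\omega-\omega')\,e^{-\|\omega-\omega'\|^2/2}\,e^{i\langle\omega+\omega',\theta\rangle}.$$
For each fixed sum $\omega+\omega'$, the differences $\omega-\omega'$ span $\mathbb R^d$. Take complex linear combinations and then real parts. ∎

Put $\ell(t)=|t|^p$, and define the alternating form
$$B(h,\tilde h)=\int_{-1}^1\!\int_{-1}^1\ell'(s-t)h(s)\tilde h(t)\,ds\,dt.$$

**Lemma 5:** *For every $N$, the space*
$$\Big\{h\in C_c^\infty(-1,1):\ \int h=\int sh(s)\,ds=B(1,h)=0\Big\}$$
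*contains $h_1,\tilde h_1,\dots,h_N,\tilde h_N$ with $B(h_i,\tilde h_j)=\delta_{ij}$ and $B(h_i,h_j)=B(\tilde h_i,\tilde h_j)=0$.*

*Proof:* Suppose that $B$ had finite rank on $C_c^\infty(-1,1)$. The functions $\ell'*h$ would lie in a finite-dimensional subspace of $L^1(-1,1)$. So would their limits $\ell'(\cdot-t)$, for $|t|<1$. But $p$ is not an even integer, so each of these translates has exactly one singularity, at $t$. They are therefore linearly independent, a contradiction.

Three linear constraints reduce the rank by at most six. The normal form of alternating forms now supplies the required functions. ∎

*Part (a).* Let $r_0$ be the density of the difference of two independent uniform variables on $[-1,1]$. Regard $\ell''$ as a measure, and put $\kappa_0=\int r_0\,d\ell''>0$. By Lemma 4, we can choose $K$ so that
$$W_0(\theta)=\nabla\bar G(\theta)+\frac1{2\kappa_0}\mathbb E[zK(\theta+z,\theta-z)]$$
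is uniformly within $\varepsilon/4$ of $W$. For large $A$, let $Y_x$ have density
$$q_x=\tfrac12+A^{-1/2}\sum_j\big(a_j(x)h_j+b_j(x)\tilde h_j\big)\quad\text{on }[-1,1],$$
and set $F(x)=G(x)+AY_x$. Then $\mathbb EF(x)=G(x)$. The densities are smooth in $x$ and at least $1/4$. Writing $Y_x$ as its quantile function evaluated at $\Phi(\zeta)$ therefore gives a bounded Lipschitz reward.

For independent dice, put $M_{x,x'}(u)=\mathbb E\ell(Y_x-Y_{x'}+u)$. Lemma 5 gives
$$M_{x,x'}'(0)=B(q_x,q_{x'})=K(x,x')/A.$$
The density of $Y_x-Y_{x'}$ is continuous, is supported on $[-2,2]$, and tends uniformly to $r_0$. Hence $M''_{x,x'}(u)\to\kappa_0$ as $A\to\infty$ and $u\to0$. Also $M''_{x,x'}(u)=O((1+|u|)^p)$. Both statements are uniform in $x,x'$.

With $\Delta=G(\theta+z)-G(\theta-z)-2\langle v,z\rangle$, we have
$$\mathcal L^{\rm anti}_\theta(v)=(A/2)^p\,\mathbb EM_{\theta+z,\theta-z}(\Delta/A).$$
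Taylor's formula and dominated convergence give
$$A^2\,\mathbb E[M(\Delta/A)-M(0)]\longrightarrow\mathbb E\big[K\Delta+\tfrac12\kappa_0\Delta^2\big],$$
uniformly in $\theta$ and in bounded $v$. The limit is $2\kappa_0\|v-W_0(\theta)\|^2$ plus a term independent of $v$. It pins $W$ within $\varepsilon$, and hence so does $\mathcal L^{\rm anti}$ for large $A$.

*Part (b).* Fix the reward $f$ from (a). We use the following stability property:

(S) For uniformly bounded periodic functions and bounded $v$, replacing $F$ by $F'$ changes $\mathcal L^{\rm anti}_\theta(v)$ and $\nabla\bar F(\theta)$ by $O(\|F-F'\|_{L^1})$, uniformly in $\theta$.

The norm is taken over one period. The property holds because the periodization of $(1+\|z\|)^pe^{-\|z\|^2/2}$ is bounded.

Divide the torus into cubes of side $h$. Draw an independent seed for each cube, and let $F_h(x)=f(x,\zeta_{\text{cube}(x)})$.

Fix $(\theta,v)$. The points $\theta\pm z$ lie in the same cube of the torus only on a set of weighted Gaussian mass $O(h^d)$. So the mean loss of $F_h$ differs from the noisy loss by $O(h^d)$. By (S), changing one seed changes the loss by $O(h^d)$. There are $O(h^{-d})$ seeds, so McDiarmid's bounded differences inequality bounds the probability of any fixed deviation by $2\exp(-\Omega(h^{-d}))$.

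The loss is $O(1)$-Lipschitz in bounded $v$. Applying (S) to translates of $F_h$ shows that it is $O(1/h)$-Lipschitz in $\theta$. A union bound over a net of size polynomial in $1/h$ now gives uniform convergence in probability to the noisy loss. The same argument gives $\nabla\bar F_h\to\nabla\bar G$.

Fix a sufficiently accurate realization and mollify it. By (S), both conclusions persist. ∎

### D. Proof of Theorem 4

We make the subtracted value $F(\theta)$ select which of many objectives the estimator follows.

Let $\Gamma$ be the circle of radius $R_0$, and choose a period larger than $4R_0$. Take smooth periodic functions $\alpha_\pm$ that equal branches of the polar angle near the arcs $\Gamma\cap\{\pm x_1\ge-R_0/2\}$. Let $\chi$ be smooth, with $\chi(u)=0$ for $u\le-1/10$ and $\chi(u)=1$ for $u\ge1/10$.

Choose a smooth function $P(x,u)$, periodic in $x$, which near $\Gamma$ equals
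$$R_0\big[\chi(u)\alpha_+(x)+(1-\chi(u))\alpha_-(x)\big]-(100u-25x_1/R_0)(\|x\|-R_0).$$
Suppose that $x\in\Gamma$, $|t|\le1$ and $u=x_1/(4R_0)+t/100$. Each branch with a nonzero coefficient is then valid at $x$, so
$$\nabla_xP(x,u)=e_{\rm ang}-t\,e_{\rm rad}.\tag{10}$$
Truncate the Fourier series of $P$ in $x$, and divide each coefficient by its Gaussian multiplier. This gives a smooth $\Psi(x,u)$ whose smoothing in $x$ satisfies
$$\|\nabla_x\bar\Psi-\nabla_xP\|\le1/32\qquad(|u|\le1).$$

Let $U_j(x)$ be a triangle wave in $x_1$, with range $[-1,1]$ and $j$ oscillations per period. Put
$$F_j(x)=AU_j(x)+\Psi(x,U_j(x)).$$
For now, treat the subtracted value as a free parameter $Au$, with $|u|\le1/2$. As $j\to\infty$, the loss $\mathbb E|F_j(\theta+z)-Au-\langle v,z\rangle|$ converges to
$$\Lambda_{\theta,u}(v)=\mathbb E\,\frac12\int_{-1}^1|A(s-u)+\Psi(\theta+z,s)-\langle v,z\rangle|\,ds.$$
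Averaging over each oscillation shows that the convergence is uniform in $\theta$, $u$ and bounded $v$.

For large $A$ and $\|z\|\le\sqrt A$, the expression inside the absolute value increases in $s$. Its root lies in $(-1,1)$ and equals
$$s_0=u+\frac{\langle v,z\rangle-\Psi(\theta+z,u)}A+O\Big(\frac{1+\|z\|}{A^2}\Big).$$
The average of its sign over $s$ is $-s_0$. The remaining values of $z$ contribute an exponentially small amount, so
$$A\nabla_v\Lambda_{\theta,u}(v)=v-\nabla_\theta\bar\Psi(\theta,u)+O(1/A).$$
Thus, up to a term independent of $v$, the function $A\Lambda_{\theta,u}$ converges uniformly on bounded sets to $\frac12\|v-\nabla_\theta\bar\Psi(\theta,u)\|^2$.

Fix $A$ large and then $j$ large. The loss now pins, within $1/4$, every vector at distance at most $1/16$ from $\nabla_\theta\bar\Psi(\theta,u)$. The margin is uniform in $(\theta,u)$. With $Au$ held fixed, (S) applies to this loss as well. The margin therefore survives bounded changes of $F_j$ that are small in $L^1$.

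Mollify $F_j$, and then redefine it on the annulus by
$$F(x)=A\,u(x),\qquad u(x)=\frac{x_1}{4\|x\|}+\frac{\|x\|-R_0}{100r}.$$
Interpolate smoothly within distance $2r$ of $\Gamma$, and repeat periodically. This last change is $O(r)$ in $L^1$. At a point $\theta$ of the annulus, the subtracted value is exactly $Au(\theta)$. By (10) and continuity,
$$\|W(\theta)-\nabla_x\bar\Psi(\theta,u(\theta))\|\le1/16$$
for small $r$. This proves the theorem. ∎

### E. Proof of Theorem 5

Expectations are now over $z\sim\mu$, and trigonometric polynomials may have arbitrary real frequencies. We turn a failure of Gaussian integration by parts into a rotation of the field.

As $H$ ranges over odd trigonometric polynomials, the pairs $(\mathbb E\nabla H(z),\mathbb E[zH(z)])$ form a linear subspace of $\mathbb R^{2d}$, which is closed. Taking $H(x)=\sin(t\langle e,x\rangle)/t$ with $t\to0$ shows that it contains every pair $(e,e)$.

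If it contained no other pair, the characteristic function of $\mu$ would satisfy $\nabla\varphi(\omega)=-\omega\varphi(\omega)$, and $\mu$ would be standard Gaussian. Hence there are a unit vector $e_1$ and an odd trigonometric polynomial $H_0$ with
$$\mathbb E\nabla H_0=e_1,\qquad\mathbb E[zH_0]=0.$$
Choose a unit vector $e_2\perp e_1$ and an odd trigonometric polynomial $J$ with $\mathbb E[zJ]=2e_2$.

Similarly, the functions $(1-\cos(t\langle e,x\rangle))/t^2$ show that every symmetric matrix equals $\mathbb E[z\nabla H^\top]$ for some even trigonometric polynomial $H$. Subtracting a constant makes $\mathbb EH=0$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(e_1,e_2)$. Choose such a polynomial $H^\nu$, depending affinely on $\nu\in[-1,1]$, for the matrix
$$M_\nu=e_1e_2^\top+e_2e_1^\top+\nu\Pi-(I-\Pi).$$

For small $\kappa>0$, put
$$H=H_0+\kappa H^\nu,\qquad w=1+\kappa J\ge1/2,\qquad q=2\kappa e_2.$$
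The variable $U=4\Phi(\zeta_1)-2+\tanh\zeta_2$ has a smooth, even, compactly supported density, equal to $1/4$ on $[-1,1]$. Take $A>\sup_{x,\nu}|H|$, and define the bounded Lipschitz reward
$$F(x)=\frac{H(x)+AU}{w(x)}.$$

The function $\psi(t)=\mathbb E\operatorname{sign}(t+AU)$ is smooth with bounded derivatives, and equals $t/(2A)$ on $[-A,A]$. The optimality equations for $(a,v)$ are
$$\mathbb E\Big[(1,z)\,\psi\big(H(\theta+z)-w(\theta+z)(a+\langle v,z\rangle)\big)\Big]=0.$$
They are smooth because all moments of $\mu$ are finite. At $\theta=0$ they are solved by $(a,v)=0$, for every $\nu$. Differentiating there, and using the symmetry of $\mu$, gives
$$\begin{pmatrix}1&q^\top\\q&I\end{pmatrix}\begin{pmatrix}Da\\DV\end{pmatrix}=\begin{pmatrix}e_1^\top\\\kappa M_\nu\end{pmatrix}.$$
The matrix on the left is positive definite. By convexity and the implicit function theorem, the minimizer is unique and smooth in $(\theta,\nu)$ near $\theta=0$. Eliminating $Da$ yields
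$$\kappa^{-1}DV(0)=(I-qq^\top)^{-1}\big(M_\nu-2e_2e_1^\top\big).$$

At $\kappa=0$, the right side has eigenvalues $\nu\pm i$, and all its other eigenvalues equal $-1$. Fix $\kappa>0$ small. A simple conjugate pair of eigenvalues of $DV(0)$ then crosses the imaginary axis with nonzero speed at some $\nu_0$ near zero, while the others have negative real parts. Under these conditions, Hopf's theorem [14] gives nonconstant periodic orbits arbitrarily close to the origin, for parameter values arbitrarily close to $\nu_0$. Any one of them proves the theorem. ∎
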